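\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sd}{\mathbf}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Caching a Schur Complement Is Asymptotically Optimal for Robust, Private and Secure Linear Function Retrieval with Many Users and Short Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how the file length limits cache-aided scalar linear function retrieval. The model is the robust, private and secure one of Yan and Tuninetti: $N$ files of $B$ symbols are stored on $(H,L)$ MDS coded servers, and each of $K$ users knows only its own demand and has a cache whose size is a fraction $\mu\in(0,1)$ of the library. Fix $H,L,\mu$ and $\delta>0$, and let $N,K,B\to\infty$ with $\beta=B/N\leq\min\{K,B\}^{1-\delta}$. It is shown that the optimal load over all zero-error schemes, linear or not, is $(1+o(1))\frac{H}{L}Kr$, where $r$ is the smaller root of $(1-r)(1-\beta r)=\mu$. The optimum is achieved by a nonlinear placement, in which the users cache a Schur complement of the library matrix. If also $K=o(N)$, the best linear placement has $(1-\mu)/\max\{1,\beta\}$ in place of $r$, and loses a factor $1+\sqrt{\mu}$ at $B=N$. For replicated servers, fixed $K\geq2$ and $B$ proportional to $N\to\infty$, the load of separate unicasts can be improved to first order if and only if $K(1-\mu)\beta>1$, and the limit of the optimal load is determined for all $\mu\geq1-1/K$.
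\end{abstract}

\section{Introduction}

In the coded caching scheme of Maddah-Ali and Niesen (MAN)~\cite{MAN}, one transmission serves many users, because each of them removes the unwanted terms with the help of its cache. With $N$ files, $K$ users and caches of $\mu N$ files, the load drops from the unicast value $K(1-\mu)$ to a quantity that is bounded in $K$. The ratio of the two loads is the \emph{coding gain}. Wan \emph{et al.}~\cite{WanLFR} showed that the same load suffices when each user asks for an arbitrary scalar linear combination of the files. By~\cite{YMA}, this load is optimal to within a constant factor when $N\geq K$.

These results concern very long files. This paper asks what remains of the coding gain for linear function retrieval when the file length $B$ is limited.

\paragraph*{Security, Privacy and Robustness}
Security keys protect the library from a wiretapper~\cite{Sengupta}. Yan and Tuninetti superposed them with privacy keys, which hide the demands~\cite{YTkey}. In~\cite{YT} they extended this to $H$ servers that store the library under a Maximum Distance Separable (MDS) code, any $L$ of which must suffice for decoding. This is the Robust, Secure and Private Linear Function Retrieval (RSP-LFR) problem. As $B\to\infty$, their scheme is within a constant factor of optimal, outside a small memory regime. Recent converses for related models, such as~\cite{Fang}, treat file retrieval.

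\paragraph*{Finite File Length}
The MAN scheme cuts each file into exponentially many packets. Placement Delivery Arrays (PDAs)~\cite{PDA} and Ruzsa--Szemer\'edi graphs~\cite{STD,AMS} give schemes with far fewer packets, and this is the reason why the schemes in~\cite{YTkey,YT} are built from PDAs. The lower bounds on the number of packets in~\cite{Shanmugam,Shangguan,YT} apply to classes of schemes, such as those based on PDAs or clique covers.

\paragraph*{Describing the Demands}
To cancel interference, a user needs information about what the others have asked for. In~\cite{WanLFR}, all demands are given to the decoders for free. This is incompatible with privacy, and in~\cite{YT} a decoder has only its cache, its own demand and the signals. The servers there broadcast all $K$ masked coefficient vectors, which adds $HKN/B$ to the load. This term vanishes as $B\to\infty$. For a square library, however, it already exceeds the whole unicast load, no matter how few packets the PDA uses. To the best of our knowledge, it was not known how much of this cost is unavoidable.

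\paragraph*{Related Techniques}
The multicast part of our first scheme is the key superposition scheme of~\cite{YTkey,YT}, run with the graphs of~\cite{AMS} as proposed in~\cite{STD}. Matrices of the form $U^{-1}C$ are also cached in~\cite{WanMatrix}, for the retrieval of matrix products. Our decomposition of the library is a quantization by a rank-metric covering code, see~\cite{Gadouleau}. Our converses are counting arguments, in the spirit of list decoding bounds for linear maps~\cite{GGR} and of encoding arguments for matrix-vector multiplication~\cite{CKL}.

\subsection{Contributions and Paper Organization}

We keep the model of~\cite{YT}, but do not take the infimum over $B$. Let $\beta=B/N$, and fix $H$, $L$ and $\mu\in(0,1)$.

The key idea is to view the library as an $N\times B$ matrix, and to let all users cache the same Schur complement of it. This takes $(N-\rho)(B-\rho)$ symbols and leaves a residual matrix of rank $\rho$. A demand on the residual has only $\rho$ coefficients, so it is cheaper to announce. The converse shows that no cache content shortens the announcement further, to first order.

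Our contributions are the following.
\begin{enumerate}
\item We give a scheme for every PDA and every rank $\rho$, and a converse that holds for all schemes at every finite file length. When $L>1$, the scheme uses the freedom in the model of~\cite{YT} to include cached symbols in a query.

\item The two bounds meet when $N,K,B\to\infty$ with $\beta\leq\min\{K,B\}^{1-\delta}$ for a fixed $\delta>0$. The optimal load is then $(1+o(1))\frac HLKr$, where $r$ is the smaller root of $(1-r)(1-\beta r)=\mu$. In particular, a fixed coding gain $g>1$ needs files of about $N\frac{g(g-1)}{g-1+\mu}$ symbols, and this length is enough.

\item If also $K=o(N)$, we find the optimal load under linear placement and arbitrary delivery, again to first order. It is strictly larger for every fixed $\beta$, by a factor that can be arbitrarily close to two.

\item For fixed $K\geq2$ and $B$ proportional to $N\to\infty$, we prove that no scheme has a first-order coding gain if $K(1-\mu)\beta\leq1$. For $L=1$, which includes a single server, this threshold is sharp, and we determine the limit of the optimal load for all $\mu\geq1-1/K$.
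\end{enumerate}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:toy} recalls PDAs and gives an example. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:scheme}--\ref{sec:fixed}. Section~\ref{sec:num} compares the loads numerically, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation Convention}

The field with $q$ elements is $\Fq$. We write $[m:n]=\{m,\ldots,n\}$, $[n]=[1:n]$ and $X_{\mathcal A}=(X_i:i\in\mathcal A)$. Logarithms and entropies are to base $q$.

\section{System Model}\label{sec:model}

We recall the $(N,K,L,H)$ RSP-LFR system of~\cite{YT}. The library $W$ is uniform on $\Fq^{N\times B}$, and its rows are the files. The length $B$ is a multiple of $L$, and file $n$ consists of subfiles $W_{n,1},\ldots,W_{n,L}$ of equal length. An $(H,L)$ MDS code with generator matrix $[g_{l,h}]$ is given. Server $h$ stores
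\[
\overline W_h=\Big(\sum_{l\in[L]}g_{l,h}W_{n,l}:n\in[N]\Big).
\]

\paragraph*{Placement Phase}
The servers share a random variable $V$, and user $k$ draws a random variable $P_k$, both on finite alphabets. The cache $Z_k$ is any function of $(P_k,V,W)$ with values in $\Fq^{\lfloor MB\rfloor}$. We call the placement \emph{linear} if $Z_k$ is an affine function of $W$ over $\Fq$ for every $k$ and every fixed value of $(P_k,V)$. The placements in~\cite{MAN,WanLFR,Sengupta,YTkey,YT} are linear.

\paragraph*{Delivery Phase}
User $k$ has a demand $\sd d_k\in\Fq^N$ and wants $\sd d_k^\top W$. The variables $W,V,P_1,\ldots,P_K,\sd d_1,\ldots,\sd d_K$ are independent. User $k$ sends to server $h$ a query $Q_{k,h}$, which is any function of $(\sd d_k,Z_k)$. Server $h$ broadcasts $X_h\in\Fq^{\lfloor R_hB\rfloor}$, a function of $(V,Q_{[K],h},\overline W_h)$. The load is $R=\sum_hR_h$; queries are not counted in it.

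For all distributions of the demands, all $k\in[K]$, all $\mathcal L\subseteq[H]$ of size $L$ and all nonempty $\mathcal S\subseteq[K]$, we require
\begin{subequations}
\begin{align}
&\text{[Robust Correctness]}&&H(\sd d_k^\top W\mid X_{\mathcal L},\sd d_k,Z_k)=0,\label{eq:correct}\\
&\text{[Security]}&&I(W;X_{[H]})=0,\label{eq:secure}\\
&\text{[User-side Privacy]}&&I(\sd d_{[K]\setminus\mathcal S};Z_{\mathcal S},X_{[H]},\sd d_{\mathcal S}\mid W)=0,\label{eq:upriv}\\
&\text{[Server-side Privacy]}&&I(\sd d_{[K]};Q_{[K],[H]},\overline W_{[H]},V)=0.\label{eq:spriv}
\end{align}
\end{subequations}

\paragraph*{Objective}
Let $R_B^*(M)$ be the least load of a scheme with file length $B$ and memory size $M$, and let $R_{B,\rm lin}^*(M)$ be the least load under linear placement. They are infinite if no such scheme exists. The quantity studied in~\cite{YT} is the infimum over $B$.

Throughout,
\[
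\mu=M/N,\qquad\beta=B/N,\qquad D=\min\{N,B\}.
\]
For $\mu\in[0,1]$, the smaller root of $(1-r)(1-\beta r)=\mu$ is
\begin{equation}\label{eq:r}
r(\mu,\beta)=\frac{2(1-\mu)}{1+\beta+\sqrt{(1-\beta)^2+4\beta\mu}}.
\end{equation}
The square root lies between $|1-\beta|$ and $1+\beta$, so
\begin{equation}\label{eq:rbounds}
\tfrac12(1-\mu)D\leq B\,r(\mu,\beta)\leq(1-\mu)D.
\end{equation}

\section{PDAs and A Toy Example}\label{sec:toy}

\subsection{Placement Delivery Array}

\begin{definition}[PDA~\cite{PDA}]
A $(K,F,Z,S)$ PDA is an $F\times K$ array $[a_{i,k}]$ over $\{*\}\cup[S]$ in which each column has $Z$ stars, each $s\in[S]$ occurs, and the following holds. If $a_{i,k}=a_{i',k'}\in[S]$ and $(i,k)\neq(i',k')$, then $a_{i,k'}=a_{i',k}=*$.
\end{definition}

\subsection{A Toy Example}

Take one server, $K=2$, $N=4$ and $B=7$, and ignore security and privacy. Split the columns of the library as $W=(U,C_1,C_2)$, where $U$ has three columns and each $C_k$ has two. Assume for now that the first three rows of $U$ are independent. Then there are unique decompositions
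\[
C_k=UT_k+\Sigma_k,\qquad k=1,2,
\]
where $T_k$ is $3\times2$ and $\Sigma_k$ is zero outside its last row. The last row of $(\Sigma_1,\Sigma_2)$ is a Schur complement of $W$.

\emph{Placement Phase:} Both users store the Schur complement. User~1 also stores $T_2$, and user~2 stores $T_1$. Each cache holds $10$ symbols, so $\mu=5/14$.

\emph{Delivery Phase:} The server sends
\[
\sd d_1^\top U,\qquad\sd d_2^\top U,\qquad(\sd d_1^\top U)T_1+(\sd d_2^\top U)T_2.
\]
User~1 cancels $(\sd d_2^\top U)T_2$ and obtains $\sd d_1^\top UT_1$. It computes $\sd d_1^\top UT_2$ and $\sd d_1^\top\Sigma_k$ itself, and so recovers $\sd d_1^\top W$. User~2 does likewise.

\emph{Performance:} The signal has $8$ symbols, while the unicast value is $K(1-\mu)B=9$. Broadcasting the two demands would alone take $8$ symbols. Here no demand is sent: the vector $\sd d_2^\top U$ is data for user~2, and it also tells user~1 what to cancel.

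\section{Main Results}\label{sec:main}

\subsection{Bounds at Every File Length}

\begin{theorem}\label{thm:scheme}
Let $\rho\in[D]$, take a $(K,F,Z,S)$ PDA, and put $b=\lceil B/(LF)\rceil$. There is an RSP-LFR scheme with file length $B$ and
\begin{align}
MB&=(N-\rho)(B-\rho)+Lb\big(F+Z(\rho-1)\big)+N+2\rho+\Big\lceil\frac{\rho(N-\rho)}K\Big\rceil,\label{eq:M}\\
RB&=H\Big(\Big\lceil\frac{K\rho}L\Big\rceil+Sb\Big).\label{eq:R}
\end{align}
Each query has $N+\lceil\rho(N-\rho)/K\rceil$ symbols. If $L=1$, then $N$ symbols suffice.
\end{theorem}

With $\rho=N$ and $B\to\infty$, this is the memory-load pair $\big(1+\frac ZF(N-1),\frac HL\frac SF\big)$ of~\cite[Theorem~1]{YT}.

\begin{theorem}\label{thm:converse}
For every $(N,K,L,H)$ system, every $B$ and every $M\in[0,N]$,
\[
R_B^*(M)\geq\frac{HK}L\bigg(r(\mu,\beta)-\frac{1+\sqrt{\log(4D+4)}}B\bigg).
\]
\end{theorem}

\subsection{Optimal Load for Many Users}

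\begin{theorem}\label{thm:many}
Fix $H,L$, $\mu\in(0,1)$ and $\delta\in(0,1)$. Let $N,K,B\to\infty$ subject to
\begin{equation}\label{eq:regime}
B/N\leq\min\{K,B\}^{1-\delta}.
\end{equation}
Then
\[
R_B^*(\mu N)=(1+o(1))\,\frac{HK}L\,r(\mu,B/N).
\]
\end{theorem}

Condition~\eqref{eq:regime} holds eventually whenever $B/N$ is bounded, at any relative growth of $K$ and $N$. It also allows $B$ to be any fixed power of $N$, if there are enough users.

\begin{theorem}\label{thm:linear}
Under the assumptions of Theorem~\ref{thm:many}, suppose also that $K=o(N)$. Then
\[
R_{B,\rm lin}^*(\mu N)=(1+o(1))\,\frac{HK}L\cdot\frac{1-\mu}{\max\{1,B/N\}}.
\]
\end{theorem}

\begin{remark}[Nonlinear placement is necessary]
In these regimes, the best coding gain over the unicast load $\frac HLK(1-\mu)$ is asymptotic to
\[
g^*=\tfrac12\Big(1+\beta+\sqrt{(1-\beta)^2+4\beta\mu}\Big).
\]
Under linear placement it is $\max\{1,\beta\}$, even with nonlinear delivery. This is strictly smaller for every fixed $\beta>0$. At $\beta=1$, the two gains are $1+\sqrt\mu$ and $1$.
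\end{remark}

\begin{remark}[File length needed for a given gain]
For $g>1$, we have $g^*\geq g$ exactly when $\beta\geq g(g-1)/(g-1+\mu)$. Linear placement needs $\beta\geq g$. The scheme of~\cite{YT} has load at least $HK/\beta$, so it needs $\beta\geq gL/(1-\mu)$ with any PDA.
\end{remark}

\subsection{A Fixed Number of Users}

For $\gamma>0$, define
\begin{equation}\label{eq:theta}
\theta_K(\gamma)=\min_{0<x\leq\min\{K,\gamma\}}\Big(x-1+\frac\gamma x\Big)=
\begin{cases}
\gamma,&\gamma\leq1,\\
2\sqrt\gamma-1,&1\leq\gamma\leq K^2,\\
K-1+\gamma/K,&\gamma\geq K^2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:fixed}
Fix $H,L$, $K\geq2$ and $\mu\in(0,1)$. Let $N\to\infty$ with $B/N\to\beta\in(0,\infty)$, and put $\gamma=K(1-\mu)\beta$. Then
\begin{equation}\label{eq:fixed}
\liminf R_B^*(\mu N)\geq\frac HL\cdot\frac{\theta_K(\gamma)}\beta.
\end{equation}
Moreover:
\begin{enumerate}
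\item If $\gamma\leq1$, then $R_B^*(\mu N)$ tends to the unicast load $\frac HLK(1-\mu)$.
\item If $\gamma>1$ and $L=1$, then $\limsup R_B^*(\mu N)$ is strictly below the unicast load.
\item If $\mu\geq1-1/K$, and either $L=1$ or $\gamma\leq(K-1)^2$, then $R_B^*(\mu N)$ tends to the right side of~\eqref{eq:fixed}.
\end{enumerate}
\end{theorem}

So, for a single server, coding starts to help when the total unicast traffic $K(1-\mu)B$ exceeds the length $N$ of one demand vector. The toy example has $\beta=7/4$ and $\gamma=9/4$, and its load $8/7$ equals $\theta_2(\gamma)/\beta$.

\begin{remark}[Less Constrained Systems]\label{rem:less}
No converse in this paper uses privacy, and those in Theorems~\ref{thm:linear} and~\ref{thm:fixed} do not use security. If $K=o(N)$, Theorem~\ref{thm:many} also holds when only~\eqref{eq:correct} is imposed; see the end of Section~\ref{sec:converse}.
\end{remark}

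\begin{remark}[Comparison with file retrieval]
Take one server, impose only~\eqref{eq:correct}, and let $B=N$ and $K\to\infty$ with $K\leq N/\log_2N$. If the users ask for single files, all demands can be announced in $O(B)$ symbols. The PDAs of Lemma~\ref{lem:pda} below, with $t=K$, then give load $K^{o(1)}$. For linear functions the optimal load is $(1+o(1))K(1-\sqrt\mu)$. Hence the equality of the two loads found in~\cite{WanLFR} does not extend to short files when the demands are not given to the decoders.
\end{remark}

\section{Proof of Theorem~\ref{thm:scheme}}\label{sec:scheme}

The first lemma removes the invertibility assumption of the toy example. The second one is the masking argument of~\cite{YTkey,YT}.

\begin{lemma}\label{lem:diag}
For every square matrix $U$ over $\Fq$, there is a diagonal matrix $\Lambda$ such that $U+\Lambda$ is invertible.
\end{lemma}
\begin{IEEEproof}
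Choose the diagonal entries in order. The $t$-th leading principal minor of $U+\Lambda$ is affine in $\Lambda_{t,t}$, and its slope is the previous minor. So each minor can be made nonzero.
\end{IEEEproof}

\begin{lemma}\label{lem:mask}
Let $P_k=\sd p_k$ be uniform on $\Fq^N$ and let $\sd q_k=\sd d_k+\sd p_k$. If every query of user $k$ is a function of $(\sd q_k,W)$, for all $k$, then~\eqref{eq:upriv} and~\eqref{eq:spriv} hold.
\end{lemma}
\begin{IEEEproof}
For any $\mathcal S\subseteq[K]$, the tuple $(W,V,\sd p_{\mathcal S},\sd d_{\mathcal S},\sd q_{[K]\setminus\mathcal S})$ is independent of $\sd d_{[K]\setminus\mathcal S}$. It determines $Z_{\mathcal S}$, all queries and all signals. This gives~\eqref{eq:upriv}, and $\mathcal S=\emptyset$ gives~\eqref{eq:spriv}.
\end{IEEEproof}

Write
\[
W=\begin{pmatrix}W^{11}&W^{12}\\W^{21}&W^{22}\end{pmatrix},\qquad T=(W^{11},W^{12}),
\]
where $W^{11}$ is $\rho\times\rho$. Thus $T$ consists of the first $\rho$ files. Apply Lemma~\ref{lem:diag} to $W^{11}$, with a fixed rule for choosing $\Lambda$, and set
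\[
\Gamma=W^{21}(W^{11}+\Lambda)^{-1},\qquad\Sigma=W^{22}-\Gamma W^{12}.
\]
Split $\sd a\in\Fq^N$ into its first $\rho$ entries $\sd a'$ and the rest $\sd a''$. Define its \emph{reduced vector}
\[
\hat{\sd a}=\sd a'+\Gamma^\top\sd a''\in\Fq^\rho.
\]
For each $W$, the map $\sd a\mapsto\hat{\sd a}$ is linear and onto. Since $W^{21}-\Gamma W^{11}=\Gamma\Lambda$,
\begin{equation}\label{eq:reduce}
\sd a^\top W=\hat{\sd a}^\top T+\Big((\hat{\sd a}-\sd a')^\top\Lambda,\ \sd a''^\top\Sigma\Big).
\end{equation}

Pad each subfile $W_{n,l}$, $n\in[\rho]$, with zeros, and cut it into packets $W_{n,l,1},\ldots,W_{n,l,F}$ of $b$ symbols. For $\sd c\in\Fq^\rho$, let $T_{\sd c,l,i}=\sum_{n\in[\rho]}c_nW_{n,l,i}$. Cut the entries of $\Gamma$ into shares $\Gamma_1,\ldots,\Gamma_K$ of $\lceil\rho(N-\rho)/K\rceil$ symbols, again padding with zeros.

\paragraph*{Placement Phase}
The servers share independent uniform keys $V_{l,s}\in\Fq^b$, for $l\in[L]$ and $s\in[S]$. User $k$ draws $\sd p_k$ uniformly from $\Fq^N$ and stores
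\begin{itemize}
\item $\Sigma$, the diagonal of $\Lambda$, $\Gamma_k$, $\sd p_k$ and $\hat{\sd p}_k$;
\item the packets $W_{n,l,i}$ for all $n\in[\rho]$, $l\in[L]$ and $i$ with $a_{i,k}=*$;
\item the keys $T_{\hat{\sd p}_k,l,i}+V_{l,a_{i,k}}$ for all $l\in[L]$ and $i$ with $a_{i,k}\neq*$.
\end{itemize}

\paragraph*{Delivery Phase}
User $k$ sends $\sd q_k=\sd d_k+\sd p_k$ and $\Gamma_k$ to all servers. If $L=1$, every server knows $W$, and $\Gamma_k$ need not be sent. Each server computes $\hat{\sd q}_1,\ldots,\hat{\sd q}_K$ and arranges them, with zero padding, in vectors $Y_{1,0},\ldots,Y_{L,0}$ of $\lceil K\rho/L\rceil$ symbols. For $s\in[S]$, let
\[
Y_{l,s}=V_{l,s}+\sum_{(i,j):\,a_{i,j}=s}T_{\hat{\sd q}_j,l,i}.
\]
Server $h$ broadcasts
\[
X_h=\Big(\sum_{l\in[L]}g_{l,h}Y_{l,s}:s\in[0:S]\Big).
\]
It can do so because $\sum_lg_{l,h}T_{\sd c,l,i}=\sum_nc_n\sum_lg_{l,h}W_{n,l,i}$ is a combination of its own coded packets.

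\paragraph*{Robust Correctness}
Any $L$ signals determine all the $Y_{l,s}$. So user $k$ learns $\hat{\sd q}_{[K]}$, and also $\hat{\sd d}_k=\hat{\sd q}_k-\hat{\sd p}_k$. If $a_{i,k}=*$, it computes $T_{\hat{\sd d}_k,l,i}$ from its cache. Let $a_{i,k}=s\in[S]$. Every other entry $a_{i',j}=s$ has $a_{i',k}=*$, so the user can remove the corresponding terms from $Y_{l,s}$. This leaves $V_{l,s}+T_{\hat{\sd q}_k,l,i}$, and subtracting the stored key gives $T_{\hat{\sd d}_k,l,i}$. Thus the user knows $\hat{\sd d}_k^\top T$, and~\eqref{eq:reduce} gives $\sd d_k^\top W$.

\paragraph*{Security}
Fix $W$ and the demands. The vectors $\hat{\sd q}_k$ are independent and uniform, because the reduction is linear and onto. Given $\sd p_{[K]}$, the vectors $Y_{l,s}$ with $s\geq1$ are independent and uniform, because of the keys. So the distribution of $X_{[H]}$ does not depend on $W$.

\paragraph*{User/Server-side Privacy}
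The share $\Gamma_k$ is a function of $W$, so Lemma~\ref{lem:mask} applies.

\paragraph*{Performance}
The packets and keys in a cache take $Z\rho Lb+(F-Z)Lb$ symbols. Adding the first item of the cache gives~\eqref{eq:M}. Each server sends $\lceil K\rho/L\rceil+Sb$ symbols, which gives~\eqref{eq:R}.

\section{The Converse and Its Tightness}\label{sec:converse}

All converse proofs use the following setting. The demands are uniform. Let $X$ be the concatenation of the $L$ shortest signals, and let $\ell$ be its length, so that
\begin{equation}\label{eq:ell}
\ell\leq LRB/H.
\end{equation}
By~\eqref{eq:correct}, there are decoders $\psi_k$ with $\psi_k(X,\sd d_k,Z_k)=\sd d_k^\top W$ almost surely. We extend them arbitrarily to all arguments. For any $\Theta$ independent of the demands, independence of the $\sd d_k$ gives
\begin{equation}\label{eq:budget}
\sum_{k\in[K]}I(\sd d_k;X\mid\Theta)\leq H(X\mid\Theta)\leq\ell.
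\end{equation}

We also use an elementary count. A set of at least $q^m$ vectors contains at least
\begin{equation}\label{eq:tuples}
\prod_{t=0}^{m-1}(q^m-q^t)\geq q^{m^2}\prod_{t\geq1}(1-2^{-t})\geq\tfrac14q^{m^2}
\end{equation}
linearly independent ordered $m$-tuples.

Finally, let $f(x)=(N-x)(B-x)$. This function is convex and decreasing on $[0,D]$, and $f(Br(\mu,\beta))=\mu NB$. For $0\leq x\leq y\leq D$,
\begin{equation}\label{eq:fdiff}
f(x)-f(y)=(y-x)(N+B-x-y)\geq(y-x)^2.
\end{equation}

\subsection{Converse Bound (Proof of Theorem~\ref{thm:converse})}

By~\eqref{eq:budget}, a short signal says little about the demand of some user. The same signal must then serve many demands of that user. The next lemma shows that this is possible for only few libraries.

\begin{lemma}\label{lem:list}
Let $\psi:\Fq^N\to\Fq^{1\times B}$ be any function, and let $j\in[0:D]$. At most $4q^{NB-f(j)}$ matrices $w$ satisfy $\sd a^\top w=\psi(\sd a)$ for $q^{N-j}$ or more vectors $\sd a$.
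\end{lemma}
\begin{IEEEproof}
Put $m=N-j$. By~\eqref{eq:tuples}, each such $w$ agrees with $\psi$ on at least $q^{m^2}/4$ independent $m$-tuples. There are at most $q^{mN}$ independent $m$-tuples. On each of them, exactly $q^{jB}$ matrices agree with $\psi$. So the number of such $w$ is at most $4q^{mN-m^2+jB}$, and the exponent equals $j(N+B-j)=NB-f(j)$.
\end{IEEEproof}

Let $\Theta=(W,V,P_{[K]})$. By~\eqref{eq:budget}, some user $k$ has $I(\sd d_k;X\mid\Theta)\leq\ell/K$. Define
\[
\mathcal A=\{\sd a\in\Fq^N:\psi_k(X,\sd a,Z_k)=\sd a^\top W\}.
\]
This set is a function of $(X,\Theta)$ and contains $\sd d_k$. Therefore
\begin{equation}\label{eq:agree}
\E\log|\mathcal A|\geq H(\sd d_k\mid X,\Theta)\geq N-\ell/K.
\end{equation}
Let $J$ be the least $j\in[0:D-1]$ with $|\mathcal A|\geq q^{N-j}$, and let $J=D$ if there is none. Then $J\leq N-\log|\mathcal A|+1$, so
\begin{equation}\label{eq:EJ}
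\E J\leq\ell/K+1.
\end{equation}

Given $(X,Z_k,J)$, the library takes at most $4q^{NB-f(J)}$ values. For $J<D$ this is Lemma~\ref{lem:list}, and for $J=D$ it holds because $f(D)=0$. Put $\Delta=\log(4D+4)$. Since $J$ takes at most $D+1$ values and $f$ is convex,
\[
H(W\mid X,Z_k)\leq\Delta+NB-\E f(J)\leq\Delta+NB-f(\E J).
\]
On the other hand, $H(W\mid X,Z_k)\geq NB-I(W;X)-MB$. Hence
\begin{equation}\label{eq:master}
f(\E J)\leq MB+I(W;X)+\Delta.
\end{equation}
By security, $I(W;X)=0$. As $MB=f(Br(\mu,\beta))$, inequality~\eqref{eq:fdiff} gives $\E J\geq Br(\mu,\beta)-\sqrt\Delta$. Together with~\eqref{eq:EJ} and~\eqref{eq:ell}, this proves the theorem.

\subsection{Optimality for Many Users (Proof of Theorem~\ref{thm:many})}

We use the following result of Alon, Moitra and Sudakov~\cite[Theorem~2.6]{AMS}. For every $\eta>0$ there is an integer $C\geq2$ with this property. For all large even $m$, there is a graph on $F=C^m$ vertices that misses $o(F^2)$ edges, and whose edge set can be partitioned into at most $F^{1+\eta}$ induced matchings. The next lemma is the resulting caching scheme of~\cite{STD}, in the form that we need.

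\begin{lemma}\label{lem:pda}
Let $\epsilon,\eta\in(0,1)$. For all sufficiently large $t$ and all $K\geq t$, there is a $(K,F,Z,S)$ PDA with $F\leq t$, $Z\leq\epsilon F$ and $S/F\leq Kt^{\eta-1}$.
\end{lemma}
\begin{IEEEproof}
Take the above graph for $\eta/2$, with $t/C^2<F\leq t$. Form an $F\times F$ array whose entry $(u,v)$ is the index of the matching containing $uv$, and is $*$ if $uv$ is not an edge. The diagonal consists of stars and the matchings are induced, so the condition on equal entries holds.

The array has $o(F^2)$ stars. Hence at least $F/2$ columns have at most $Z=\lfloor\epsilon F\rfloor$ stars. Keep these columns, and turn further entries into stars until each has exactly $Z$. Place $\lceil2K/F\rceil\leq3K/F$ copies side by side, with disjoint symbol sets. Keep $K$ columns and discard unused symbols. The result is a PDA with
\[
S/F\leq3KF^{\eta/2-1}\leq3C^2Kt^{\eta/2-1}\leq Kt^{\eta-1}.
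\]
\end{IEEEproof}

We also need continuity of $r$ in $\mu$, uniformly in $\beta$. Let $0<\mu_1\leq\mu_2<1$, and apply~\eqref{eq:fdiff} with $x=Br(\mu_2,\beta)$ and $y=Br(\mu_1,\beta)$. By~\eqref{eq:rbounds}, $N+B-x-y\geq\mu_2\max\{N,B\}$. So $y-x\leq(\mu_2-\mu_1)D/\mu_2$, and~\eqref{eq:rbounds} gives
\begin{equation}\label{eq:cont}
1\leq\frac{r(\mu_1,\beta)}{r(\mu_2,\beta)}\leq1+\frac{2(\mu_2-\mu_1)}{\mu_2(1-\mu_2)}.
\end{equation}

\paragraph*{Converse}
By~\eqref{eq:rbounds}, $1+\sqrt\Delta=o(Br(\mu,\beta))$. So the lower bound follows from Theorem~\ref{thm:converse}.

\paragraph*{Achievability}
Fix $\epsilon\in(0,\mu/2)$ and put $\tau=\min\{K,B\}$. Apply Lemma~\ref{lem:pda} with $\eta=\delta/3$ and $t=\tau^{1-\delta/3}$. By~\eqref{eq:regime}, $B/D=\max\{1,\beta\}\leq\tau^{1-\delta}$. Thus
\begin{equation}\label{eq:pdachoice}
F=o(B),\qquad Z\leq\epsilon F,\qquad S/F\leq K\tau^{2\delta/3-1}=o(KD/B).
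\end{equation}
In particular, $LbF=(1+o(1))B$ and $Sb=o(KD)$.

Use Theorem~\ref{thm:scheme} with $\rho=\lceil Br(\mu-2\epsilon,\beta)\rceil\in[D]$. In~\eqref{eq:M}, the first term is at most $(\mu-2\epsilon)NB$, and the second is at most $(\epsilon+o(1))NB$. The other terms add up to at most $3N+1+NB/K=o(NB)$. So the memory size is eventually below $\mu N$. By~\eqref{eq:R} and~\eqref{eq:rbounds}, the load is $(1+o(1))\frac HLKr(\mu-2\epsilon,\beta)$. Now use~\eqref{eq:cont} and let $\epsilon\to0$.

\paragraph*{Without Security}
To verify Remark~\ref{rem:less}, let $K=o(N)$. If $\ell\geq KD$, the lower bound follows from~\eqref{eq:rbounds}. Otherwise $I(W;X)\leq\ell=o(NB)$. Then~\eqref{eq:master} gives the bound of Theorem~\ref{thm:converse} with $\mu+o(1)$ in place of $\mu$, and~\eqref{eq:cont} finishes the proof.

\section{Linear Placement (Proof of Theorem~\ref{thm:linear})}\label{sec:linear}

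\subsection{Achievability}\label{sec:unicast}

For $B\leq N$ we use unicast. Each user stores the first $\lfloor(MB-N-B)/(LN)\rfloor$ symbols of every subfile. Let $W'$ consist of the other columns of $W$. User $k$ also stores a uniform $\sd p_k$ and $\sd p_k^\top W'+V_k$, where $V_1,\ldots,V_K$ are independent uniform keys shared by the servers. Its query is $\sd q_k=\sd d_k+\sd p_k$. The vector $\sd q_k^\top W'+V_k$ has one part in each subfile, and server $h$ sends the $h$-th MDS combination of these parts. Each user decodes by subtracting its stored key. The keys $V_k$ give security, and Lemma~\ref{lem:mask} gives privacy. The load is $\frac HLK(1-\mu+o(1))$ whenever $N,B\to\infty$.

For $B>N$ we modify the scheme of Section~\ref{sec:scheme}. Fix $\epsilon\in(0,\mu/2)$ and let $\rho=\lceil(1-\mu+2\epsilon)N\rceil$. Replace $\Gamma$ by $0$, so that $\hat{\sd a}=\sd a'$, and store the last $N-\rho$ files in place of $\Sigma$ and $\Lambda$. The placement is now linear. User $k$ decodes $\sd d_k'^\top T$ as before and adds the contribution of the stored files. With the PDA in~\eqref{eq:pdachoice}, the memory size is at most $(\mu-\epsilon+o(1))N$, and the load is $\frac HLK(1-\mu+2\epsilon+o(1))/\beta$. Let $\epsilon\to0$.

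\subsection{Converse}

The following lemma replaces Lemma~\ref{lem:list}. A bound of this kind over $\mathbb F_2$ appears in~\cite{BHHKK}; we include a short proof.

\begin{lemma}\label{lem:bias}
Let $\mathcal C$ be a subspace of $\Fq^{N\times B}$. If $\sd a\in\Fq^N$ and $C\in\mathcal C$ are independent and uniform, then
\[
\Pr[\sd a^\top C=0]\leq(B+1)\,q^{-\dim\mathcal C/\max\{N,B\}}.
\]
\end{lemma}
\begin{IEEEproof}
For $i\in[0:B]$, let $\mathcal A_i$ be the set of $\sd a$ for which the map $C\mapsto\sd a^\top C$ on $\mathcal C$ has rank $i$. The probability equals $\sum_i|\mathcal A_i|q^{-N-i}$. Let $j$ be the dimension of the span of $\mathcal A_i$. Extend $j$ independent vectors of $\mathcal A_i$ to a basis of $\Fq^N$. A matrix is determined by its products with the basis vectors, so
\[
\dim\mathcal C\leq ji+(N-j)B\leq(i+N-j)\max\{N,B\}.
\]
Since $|\mathcal A_i|\leq q^j$, each term of the sum is at most $q^{-\dim\mathcal C/\max\{N,B\}}$.
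\end{IEEEproof}

Condition on a value of $(V,P_{[K]})$ of positive probability. The library stays uniform and decoding stays correct. Choose $k$ by~\eqref{eq:budget} with $\Theta=W$. Given $Z_k$, the library is uniform on a coset of a fixed subspace $\mathcal C$, with $\dim\mathcal C\geq(N-M)B$.

Let $\alpha(w,x)$ be the fraction of vectors $\sd a$ with $\psi_k(x,\sd a,Z_k(w))=\sd a^\top w$. As in~\eqref{eq:agree}, $\E\log\alpha(W,X)\geq-\ell/K$. Let $\sd a_1,\ldots,\sd a_m$ be uniform on $\Fq^N$ and let $C$ be uniform on $\mathcal C$, all independent of each other and of $W$. By Jensen's inequality,
\begin{align*}
q^{-m\ell/K}&\leq\E\,\alpha(W,X)^m\leq\sum_{x\in\Fq^\ell}\E\,\alpha(W,x)^m\\
&=\sum_{x\in\Fq^\ell}\Pr\big[\sd a_t^\top W=\psi_k(x,\sd a_t,Z_k)\text{ for all }t\in[m]\big]\\
&\leq q^\ell\Pr\big[\sd a_t^\top C=0\text{ for all }t\in[m]\big].
\end{align*}
In the last step we fixed $Z_k$ and $\sd a_{[m]}$, and used that a linear system has no more solutions than its homogeneous version.

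Condition on $\sd a_1,\ldots,\sd a_{t-1}$ and on their annihilating $C$. Then $C$ is uniform on a subspace of dimension at least $(N-M-m)B$. So Lemma~\ref{lem:bias} can be applied $m$ times. Taking logarithms and dividing by $m$ gives
\[
\ell\Big(\frac1K+\frac1m\Big)\geq\Big(1-\mu-\frac mN\Big)D-\log(B+1).
\]
Take $m=\lceil\sqrt{KN}\rceil$, so that $K=o(m)$ and $m=o(N)$. By~\eqref{eq:regime}, $N\geq B^\delta$, so $\log(B+1)=o(D)$. Hence $\ell\geq(1-o(1))K(1-\mu)D$, and~\eqref{eq:ell} completes the proof.

\section{A Fixed Number of Users (Proof of Theorem~\ref{thm:fixed})}\label{sec:fixed}

\subsection{Converse}

The proof of Theorem~\ref{thm:converse} used one signal, which serves $N-j$ independent demands, and it paid $B$ symbols for each of the other $j$ dimensions. We now cover those dimensions with further signals. This is cheap when most of a signal is spent on the demands.

Since $\theta_K(\gamma)\leq\gamma\leq K\beta$, we may assume $\ell\leq KB$. Condition on a value of $(V,P_{[K]})$ of positive probability. For each library $w$, choose a user $k$ that minimizes $I(\sd d_k;X\mid W=w)$, and let $j\in[0:N]$ be this minimum rounded up. Inequality~\eqref{eq:budget} holds also conditionally on $W=w$. It gives $K(j-1)\leq\ell$ and
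\begin{align}
H(\sd d_k\mid X,W=w)&\geq N-j,\label{eq:h1}\\
H(X\mid\sd d_k,W=w)&\geq(K-1)(j-1).\label{eq:h2}
\end{align}
Group the libraries by the triple $(k,j,Z_k(w))$. Some group $\mathcal W$, with triple $(k,j,\zeta)$, has
\begin{equation}\label{eq:class}
\log|\mathcal W|\geq(N-M)B-\log\big(K(N+1)\big).
\end{equation}
Call $(x,\sd a)\in\Fq^\ell\times\Fq^N$ \emph{valid} for $w$ if $\psi_k(x,\sd a,\zeta)=\sd a^\top w$. Put $c=\lceil\log(\ell+2)\rceil$.

\begin{lemma}\label{lem:valid}
Let $w\in\mathcal W$.
\begin{enumerate}
\item Some $x_0$ forms a valid pair with at least $q^{N-j}$ vectors.
\item For each subspace $\mathcal U\subseteq\Fq^N$ of codimension at least $c$, there are at least $q^{N+(K-1)(j-1)-2}$ valid pairs $(x,\sd a)$ with $\sd a\notin\mathcal U$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $W=w$, the pair $(X,\sd d_k)$ is always valid. So~\eqref{eq:h1} gives the first claim. Let $\nu(\sd a)\in[q^\ell]$ be the number of $x$ such that $(x,\sd a)$ is valid. By~\eqref{eq:h2}, the mean of $\log\nu$ over $\Fq^N$ is at least $(K-1)(j-1)$. The vectors in $\mathcal U$ contribute at most $\ell q^{-c}\leq1$ to this mean. As $\log\nu\geq0$, its mean outside $\mathcal U$ is at least $(K-1)(j-1)-1$. There are at least $q^{N-1}$ vectors outside $\mathcal U$, and Jensen's inequality gives the second claim.
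\end{IEEEproof}

Let $t=\max\{j-c,0\}$. Consider the sequences
\[
\big(x_0;\ \sd a_1,\ldots,\sd a_{N-j};\ (x_1,\sd b_1),\ldots,(x_t,\sd b_t)\big)
\]
in which all $N-j+t$ vectors $\sd a_i,\sd b_i$ are linearly independent. There are at most $q^{\ell+N(N-j)+t(\ell+N)}$ of them. Say that a sequence \emph{fits} $w$ if all pairs $(x_0,\sd a_i)$ and $(x_i,\sd b_i)$ are valid for $w$. A sequence prescribes $N-j+t\geq N-c$ independent combinations of the rows, so it fits at most $q^{cB}$ libraries.

Conversely, let $w\in\mathcal W$. Choose $x_0$ and the $\sd a_i$ by Lemma~\ref{lem:valid} and~\eqref{eq:tuples}. Then choose the pairs $(x_i,\sd b_i)$ one at a time; the span of the earlier vectors always has codimension at least $c$. This shows that at least
\[
\tfrac14\,q^{(N-j)^2+t(N+(K-1)(j-1)-2)}
\]
sequences fit $w$. By double counting,
\[
\log|\mathcal W|\leq2+\ell+cB+j(N-j)+t\big(\ell-(K-1)(j-1)+2\big).
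\]
The last bracket is nonnegative, so $t$ may be replaced by $j$. With~\eqref{eq:class}, we obtain
\begin{equation}\label{eq:second}
(N-M)B\leq j(N+\ell-Kj)+O(N\log_2N).
\end{equation}

Pass to a subsequence on which $\ell/N$ tends to its limit inferior $\lambda$ and $Kj/N$ tends to some $x$. Then $x\leq\min\{K,\lambda\}$, and~\eqref{eq:second} becomes $\gamma\leq x(1+\lambda-x)$. So $x>0$ and $\lambda\geq x-1+\gamma/x$. If $x\leq\gamma$, then $\lambda\geq\theta_K(\gamma)$ by~\eqref{eq:theta}. Otherwise $\lambda\geq x>\gamma\geq\theta_K(\gamma)$. By~\eqref{eq:ell}, this proves~\eqref{eq:fixed}.

\subsection{Achievability}

Item~1 follows from~\eqref{eq:fixed} and the unicast scheme of Section~\ref{sec:unicast}, which works for any ratio $B/N$. The other items follow from an extension of the toy example.

\begin{lemma}\label{lem:fixed}
Let $s\in[K]$, $0<x\leq s$, $y>0$ and $z\geq0$ satisfy
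\begin{equation}\label{eq:constraints}
\frac xs+sy+\frac zK<\beta,\qquad x(1+y)+z>\gamma.
\end{equation}
Suppose that $L=1$, or that $s<K$ and $z=0$. Then
\[
\limsup R_B^*(\mu N)\leq\frac HL\cdot\frac{x+y+z}\beta.
\]
\end{lemma}
\begin{IEEEproof}
Put $e=\lfloor xN/(Ks)\rfloor$, $v=\lfloor yN\rfloor$ and $u=\lfloor zN/K\rfloor$. For large $N$ we have $Ke\leq N$, $Ke+sv+u\leq B$ and $q^v\geq K$. Split the columns of the library as $W=(U,C,E,E')$, where $U$, $C$ and $E$ have $Ke$, $sv$ and $u$ columns.

By Lemma~\ref{lem:diag}, add a diagonal matrix $\Lambda$ to the top $Ke$ rows of $U$ so that they become invertible. Cut the resulting $N\times Ke$ matrix into blocks $U_1,\ldots,U_K$ of $e$ columns. There are unique $e\times sv$ matrices $T_i$, and a unique $\Sigma$ whose top $Ke$ rows are zero, such that $C=\sum_iU_iT_i+\Sigma$.

Let $\mathcal I_k=\{k,\ldots,k+s-1\}$, with indices taken cyclically in $[K]$. Each $i$ lies in exactly $s$ of these sets. Choose distinct $\omega_1,\ldots,\omega_K\in\mathbb F_{q^v}$, and let $\Phi_k$ be the $v\times sv$ matrix over $\Fq$ of the map $\xi\mapsto(\xi,\omega_k\xi,\ldots,\omega_k^{s-1}\xi)$. By the Vandermonde determinant, any $s$ of the $\Phi_k$ stack to an invertible matrix. So $T_i=\sum_{k:\,i\in\mathcal I_k}T_{k,i}\Phi_k$ for unique $e\times v$ matrices $T_{k,i}$, and
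\begin{equation}\label{eq:C}
C=\Sigma+\sum_{k\in[K]}\Big(\sum_{i\in\mathcal I_k}U_iT_{k,i}\Big)\Phi_k.
\end{equation}
Call the matrices $U_i$, $T_{k,i}$, $E$, $E'$, the lower $N-Ke$ rows of $\Sigma$ and the diagonal of $\Lambda$ the \emph{pieces}. They determine $W$ and have $NB+Ke$ symbols in total.

\emph{Placement Phase:} User $k$ stores all pieces except $E$ and the matrices $U_i,T_{k,i}$ with $i\in\mathcal I_k$. It also stores a uniform $\sd p_k$, the vector $\sd p_k^\top W$, and a uniform key $V$ of $K(se+u)+v$ symbols that is common to all users and servers. The omitted pieces have
\[
se(N+v)+uN=\big(x(1+y)+z+o(1)\big)N^2/K
\]
symbols, and the additions have $O(N)$. Since $(1-\mu)NB=(\gamma+o(1))N^2/K$, the cache fits for large $N$ by~\eqref{eq:constraints}.

\emph{Delivery Phase:} User $k$ sends $\sd q_k=\sd d_k+\sd p_k$. The message consists of $\sd q_k^\top E$ and $\sd q_k^\top U_i$ for all $k\in[K]$ and $i\in\mathcal I_k$, together with
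\begin{equation}\label{eq:sum}
\sum_{k\in[K]}\sum_{i\in\mathcal I_k}(\sd q_k^\top U_i)T_{k,i}.
\end{equation}
It has $K(se+u)+v=(x+y+z+o(1))N$ symbols. Each server adds $V$ to the message, pads it with zeros, cuts it into $L$ equal parts and sends its own MDS combination of them. If $L=1$, the servers know $W$ and can compute the message. If $s<K$ and $z=0$, every piece is stored by some user. The users then append their pieces to their queries, so the servers again know $W$.

\emph{Robust Correctness:} From any $L$ signals, user $k$ recovers the message. It then knows $\sd q_k^\top U_i$ for all $i$, from the message or from its cache, and hence knows $\sd q_k^\top U$. It can compute every term of~\eqref{eq:sum} that belongs to another user, so it obtains $\sum_{i\in\mathcal I_k}\sd q_k^\top U_iT_{k,i}$. By~\eqref{eq:C}, it can now compute $\sd q_k^\top C$. It also has $\sd q_k^\top E$ and $E'$. So it knows $\sd q_k^\top W$, and subtracts $\sd p_k^\top W$.

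\emph{Security and Privacy:} The key $V$ is a one-time pad, and Lemma~\ref{lem:mask} applies.
\end{IEEEproof}

For item~2, choose $1<x'<x<\min\{\gamma,K\}$ and $s=K$. Let $y>0$ be small and put $z=\gamma-x-x'y\geq0$. Since $\gamma/K=(1-\mu)\beta<\beta$, the first condition in~\eqref{eq:constraints} holds for small $y$. The second holds because $x>x'$. Finally, $x+y+z=\gamma-(x'-1)y<\gamma$, and $\frac HL\gamma/\beta$ is the unicast load.

For item~3, we may assume $\gamma>1$ by item~1. The hypothesis $\mu\geq1-1/K$ means that $\gamma\leq\beta$. Take
\[
x=\min\{\sqrt\gamma,K\},\qquad s=\lceil x\rceil,\qquad y_0=\gamma/x-1>0,\qquad z=0.
\]
If $x=\sqrt\gamma$, then $x/s+sy_0<1+(x+1)(x-1)=\gamma$. If $x=K$, then $x/s+sy_0=1+\gamma-K<\gamma$. So~\eqref{eq:constraints} holds for all $y$ slightly above $y_0$. Moreover, $s<K$ when $\gamma\leq(K-1)^2$. Since $x+y_0=\theta_K(\gamma)$, letting $y$ decrease to $y_0$ in Lemma~\ref{lem:fixed} completes the proof.

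\section{Numerical Results}\label{sec:num}

Table~\ref{tab} lists the limit of the normalized load $LR/(HK)$ for $\mu=1/2$. Unicast corresponds to $0.5$.

\begin{table}[ht]
\centering
\caption{Limit of $LR/(HK)$ for $\mu=1/2$ and $B/N\to\beta$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$\beta$&$1/4$&$1/2$&$1$&$2$&$4$&$8$\\
\midrule
Optimum, $K\to\infty$ (Theorem~\ref{thm:many})&0.438&0.382&0.293&0.191&0.110&0.059\\
Linear placement, $K\to\infty$, $K=o(N)$ (Theorem~\ref{thm:linear})&0.500&0.500&0.500&0.250&0.125&0.063\\
Optimum, $K=2$, $L=1$ (Theorem~\ref{thm:fixed})&0.500&0.500&0.500&0.457&0.375&0.313\\
Broadcast of the queries alone in~\cite{YT}&$4L$&$2L$&$L$&$L/2$&$L/4$&$L/8$\\
\bottomrule
\end{tabular}
\end{table}

We make three observations.
\begin{enumerate}
\item For $\beta\leq1$, the whole coding gain is due to nonlinear placement.
\item For large $\beta$, the first two rows are close. The Schur complement then saves little memory compared with storing $N-\rho$ whole files.
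\item For two users and one server, the limit of the optimal load is $1$ for $\beta\leq1$, $(2\sqrt\beta-1)/\beta$ for $1\leq\beta\leq4$, and $1/2+1/\beta$ for $\beta\geq4$. It connects the unicast load to the MAN load $1/2$.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

When each user knows only its own demand, the coding gain of linear function retrieval is limited by the ratio of the file length to the number of files, whatever the scheme. For many users and $B/N\leq\min\{K,B\}^{1-\delta}$, we determined the optimal RSP-LFR load to first order. It is attained by caching a Schur complement of the library. For $K=o(N)$ and a fixed ratio $B/N$, no linear placement attains it. For a fixed number of users and replicated servers, we found the threshold at which coding starts to help, and the asymptotically optimal load for $\mu\geq1-1/K$.

Two questions are left open. One is the full tradeoff for fixed $K$ and $\mu<1-1/K$. The other is the optimal load for $L>1$ when queries may not carry cached content, because the Schur complement does not commute with MDS encoding. The gaps left in~\cite{YT} for $B\to\infty$ at fixed $N$ and $K$ are not addressed here.

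\end{document}
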